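\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\fg}{\mathfrak g}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}\par\nopagebreak}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Single-Time Rigidity of Reachable Sets for Self-Adjoint\\
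Heat Equations and Nonresonant Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the controlled heat equation
\[
\partial_tz=\Delta_gz+\chi_\omega u,\qquad z(0)=0,\qquad
\|u(t)\|_{L^2(\omega)}\le1,
\]
on a connected complete Riemannian manifold of dimension at least two. Here
$\omega$ is an arbitrarily small relatively compact open set whose volume
element is known. Suppose that one is given only the set of profiles
$z(T)|_\omega$ reachable at one unknown time $T$, with no record of which
control produced which profile. We prove that this set determines $T$ and
the heat kernel on $\omega\times\omega$ at all times. By a known theorem on
local wave data, it then determines the manifold up to isometry. On a
smooth bounded Euclidean domain, it determines a smooth potential
everywhere. We also settle the corresponding question for controllable
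systems $\dot z=Az+Bu$, $|u|\le1$, in $\R^n$, whenever
$e^{TA}BB^\top e^{TA^\top}$ is not a multiple of $BB^\top$. A second system
has the same reachable set if and only if its control ellipsoids arise from
those of the first by a change of time. This change is affine except for an
explicit family built from chains of integrators.
\end{abstract}

\section{Introduction}

\noindent{\bf The problem.}
Quan, Wang, Wang and Yan \cite{QWWY} characterized the linear systems whose
time-optimal controls for small ball targets are truncations of those for
the point target. They showed that this happens exactly when all sublevel
sets of the minimum-time function are Euclidean balls, and that this shape
forces $BB^\top=\beta I$ and $A+A^\top=2aI$. The sublevel sets are
reachable sets of the time-reversed system, and the matrices are read off
by differentiating their support functions in time
\cite[Lemma~3.6]{QWWY}. We ask what can be read off from \emph{one}
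reachable set, of any shape. We treat two settings. In both, a tilde marks
the objects attached to a second system.

In the first setting, $Y$ is an infinite-dimensional real Hilbert space. It
is a closed subspace of a real Hilbert space $H$, with orthogonal
projection $P:H\to Y$, and $L$ is a self-adjoint operator in $H$ that is
bounded above. For $T>0$, let
\[
\cR_Y(L,T):=\bigl\{Pz(T):\ \dot z=Lz+u,\ z(0)=0,\
\|u\|_{L^\infty(0,T;Y)}\le1\bigr\},
\qquad K(s):=Pe^{sL}|_Y .
\]
The second system $(\wt H,\wt L,\wt T)$ is of the same kind and has the
same $Y$, but its state space may be different. We assume compactness,
\begin{equation*}\tag{A1}
K(s)\text{ and }\wt K(s)\text{ are compact for all }s>0,
\end{equation*}
and locality,
\begin{equation*}\tag{A2}
\text{some dense subspace $\cD$ of $Y$ satisfies }
\cD\subset D(L)\cap D(\wt L),\quad L\cD\subset Y,\quad \wt L\cD\subset Y .
\end{equation*}
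For a heat equation controlled on $\omega$, one takes $Y=L^2(\omega)$ and
$\cD=C_c^\infty(\omega)$.

In the second setting, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $T>0$,
and
\[
\cR(A,B,T):=\bigl\{z(T):\ \dot z=Az+Bu,\ z(0)=0,\ |u(t)|\le1\bigr\},
\qquad Q(s):=e^{sA}BB^\top e^{sA^\top},
\]
where $|\cdot|$ is the Euclidean norm. Of the first system only, we require
\begin{gather*}
(A,B)\text{ is controllable},\tag{B1}\\
Q(T)\text{ is not a scalar multiple of }Q(0).\tag{B2}
\end{gather*}
We call (B2) \emph{nonresonance}.

\head{Motivation and significance.}
A reachable set lists what a system can do within a given time. It is a
sublevel set of the minimum time needed to produce a target from rest. It
contains no time history, and it does not pair inputs with outputs.

There is good reason to doubt that such data identify anything. The support
function of $\cR(A,B,T)$ is $\int_0^T(p^\top Q(s)p)^{1/2}ds$, and this
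integral does not determine a general curve $Q(\cdot)$. A scalar system
yields only an interval. The harmonic oscillator $\ddot y+y=u$ at time
$\pi$ and the system $\dot z=u$ in $\R^2$ at time $2$ both yield the disc
of radius $2$. We show that heat equations admit no such coincidences, and
we list all the finite-dimensional ones outside resonance.

\head{Main results.}
The first theorem recovers the whole input--output behavior from one set.

\begin{theorem}[Single-time rigidity for parabolic systems]\label{thm:heat}
Assume \textnormal{(A1)} and \textnormal{(A2)}. The following are
equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] $\cR_Y(L,T)=\cR_Y(\wt L,\wt T)$.
\item[\textnormal{(ii)}] $T=\wt T$, and $K(s)=\wt K(s)$ for all $s\ge0$.
\end{enumerate}
In particular, \textnormal{(i)} implies $\cR_Y(L,t)=\cR_Y(\wt L,t)$ for all
$t>0$.
\end{theorem}

\begin{corollary}[Recovery of the manifold and of the potential]
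\label{cor:heat}
Let $Y=L^2(\omega)$, and suppose that $\cR_Y(L,T)=\cR_Y(\wt L,\wt T)$ for
some $T,\wt T>0$.
\begin{enumerate}
\item[\textnormal{(i)}] Let $L,\wt L$ be the Laplace--Beltrami operators of
smooth, connected, complete Riemannian manifolds $(X,g)$, $(\wt X,\wt g)$
without boundary, of dimension at least two. Let $\omega$ be a nonempty
relatively compact open subset of both, on which the smooth structures and
the volume elements agree. Then $(X,g)$ and $(\wt X,\wt g)$ are isometric.
\item[\textnormal{(ii)}] Let $L=\Delta-V$ and $\wt L=\Delta-\wt V$, with
Dirichlet conditions on a smooth bounded connected domain
$\Omega\subset\R^d$ and real $V,\wt V\in C^\infty(\overline\Omega)$. Let
$\omega\subset\Omega$ be nonempty and open. Then $V=\wt V$ in all of
$\Omega$.
\end{enumerate}
\end{corollary}

The second theorem needs two definitions. Write $M\cdot Q:=MQ+QM^\top$, so
that $Q'=A\cdot Q$, and set
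\[
\fg:=\{G\in\R^{n\times n}:\ G\cdot Q(s)=0\text{ for all }s\in\R\}.
\]
Adding $G\in\fg$ to $A$ does not change $Q(\cdot)$, so no reachable set can
detect $G$. We say that $(A,B)$ is of \emph{chain type} if there are
$G\in\fg$, $\alpha\in\R$ and a decomposition
$\R^n=E_1\oplus\dots\oplus E_k$ such that
\begin{equation}\label{eq:chain}
E_1=\Ran B,\qquad (A+G-j\alpha I)E_j\subset E_{j+1}\quad(1\le j\le k),
\qquad E_{k+1}:=\{0\}.
\end{equation}
The case $\alpha=0$, $G=0$ describes chains of integrators.

\begin{theorem}[Linear systems that share a reachable set]\label{thm:ode}
Let $(A,B,T)$ satisfy \textnormal{(B1)} and \textnormal{(B2)}, and let
$(\wt A,\wt B,\wt T)$ be any system on $\R^n$, with any number of inputs.
The following are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] $\cR(A,B,T)=\cR(\wt A,\wt B,\wt T)$.
\item[\textnormal{(ii)}] There is a diffeomorphism
$\phi:[0,\wt T]\to[0,T]$ with $\wt Q(t)=\phi'(t)^2Q(\phi(t))$.
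\end{enumerate}
If $(A,B)$ is not of chain type, they are also equivalent to the following.
\begin{enumerate}
\item[\textnormal{(iii)}] There are $\kappa\ne0$ and $G\in\fg$ with
\[
\wt A=\kappa A+G,\qquad \wt T=\frac T{|\kappa|},\qquad
\wt B\wt B^\top=\begin{cases}\kappa^2Q(0),&\kappa>0,\\
\kappa^2Q(T),&\kappa<0.\end{cases}
\]
\end{enumerate}
If $(A,B)$ is of chain type, some system satisfies \textnormal{(i)} but not
\textnormal{(iii)}.
\end{theorem}

\begin{corollary}[Symmetries and the minimum-time function]\label{cor:ode}
Assume \textnormal{(B1)} and \textnormal{(B2)}, and that $(A,B)$ is not of
chain type.
\begin{enumerate}
\item[\textnormal{(i)}] An invertible matrix $S$ maps $\cR(A,B,T)$ onto
itself if and only if $SQ(s)S^\top=Q(s)$ for all $s\in[0,T]$, or
$SQ(s)S^\top=Q(T-s)$ for all $s\in[0,T]$.
\item[\textnormal{(ii)}] Let $V_0(x),\wt V_0(x)\in[0,\infty]$ be the
minimum times in which $(A,B)$ and $(\wt A,\wt B)$ steer $x$ to the origin.
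If $\tr A<0$, $\tr\wt A\le0$ and $\{V_0\le T\}=\{\wt V_0\le T\}$, then
$V_0=\wt V_0$ on $\R^n$.
\end{enumerate}
\end{corollary}

\begin{remark}[Meaning of nonresonance]
Assume (B1). If $Q(T)=e^{2aT}Q(0)$, then $(A-aI)\cdot\Gamma_a=0$ for the
positive definite matrix $\Gamma_a=\int_0^Te^{-2as}Q(s)\,ds$. Hence (B2)
holds for every $T$ unless $A$ is similar to $aI$ plus a skew-symmetric
matrix. In any case, the real $T$ with $Q(T)\in\R Q(0)$ form a closed
subgroup of $\R$. It is all of $\R$ exactly when, in suitable coordinates,
$BB^\top=I$ and $A+A^\top=2aI$. Thus the rigidity identities of
\cite{QWWY} describe the only pairs for which (B2) fails at more than a
discrete set of times.
\end{remark}

\begin{remark}[What is not proved]
We do not classify the coincidences between two resonant systems.
Section~\ref{sec:ex} shows that Theorem~\ref{thm:ode} is false for them.
Theorem~\ref{thm:heat} uses self-adjointness, and it requires the observed
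region to be the controlled one. Neither theorem comes with a stability
estimate.
\end{remark}

\head{Relation to previous work.}
Hautus and Olsder \cite{HO} showed, under further conditions, that
coinciding reachable sets force equal system matrices when the control lies
in an $\ell^p$ ball with $p\ne2$. Chukwu \cite{Ch} described the symmetries
of reachable sets for control sets with countably many extreme points, a
restriction pointed out in \cite{QWWY}. Both results leave out the
multi-input Euclidean constraint studied here. Shafa, Dong and Ornik
\cite{SDO} identify generic single-input discrete-time systems with an
asymmetric input interval from several successive reachable sets. In convex
geometry, a zonoid determines its generating measure
\cite[Section~3.5]{Sch}. Abas \cite{Ab} uses this to separate a zonotope
from one ellipsoid in a Minkowski sum. We use it only to compare ranks.

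In inverse problems, the boundary control method of Belishev \cite{Be},
together with Tataru's unique continuation theorem \cite{Ta}, recovers
coefficients from input--output maps. Helin, Lassas, Oksanen and Saksala
\cite{HLOS} proved that the local source-to-solution map of the wave
equation determines a complete manifold. The version for the local heat
kernel is in \cite{FGKU}. Closest to Corollary~\ref{cor:heat} is
\cite{HLYZ}, where one specially designed, known source is used and the
solution is observed over a time interval. The passage from $K(\cdot)$ to
the manifold or the potential belongs to this literature. What we add is
the passage from one set to $K(\cdot)$.

\head{Novelty and contributions.}
We distinguish three levels.

{\it Problem-level novelty.} The datum is a single set of outputs. The
inputs, the horizon and, in Theorem~\ref{thm:heat}, the state space are all
unknown.

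{\it Result-level novelty.} We know of no earlier theorem that recovers a
manifold from the restriction of one reachable set to a small region.
Theorem~\ref{thm:ode} has explicit hypotheses and an exact list of
exceptions. It includes fully actuated systems, whose support functions are
real analytic away from the origin and so have no real singularities to
exploit.

{\it Method-level novelty.} On a two-dimensional space of adjoint states, a
second derivative of the support function is the Newtonian potential, along
the axis, of a hypersurface of revolution in $\R^5$. A rapidly decaying
adjoint state makes the edge of this hypersurface protrude, and a
protruding edge can be recovered from outside. In finite dimensions no such
state is available. There we study the Lie algebra of linear vector fields
that differentiate the support function into a sum of square roots.

\section{An endpoint lemma}

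We begin with some elementary facts. Put $q_s(p):=p^\top Q(s)p$ and
$r:=\rank B$. In either setting, $h$ denotes the support function of the
reachable set.

\begin{proposition}[Basic facts]\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] In the first setting,
$h(v)=\int_0^T\|K(s)v\|\,ds$. The operators $K(s)$ are self-adjoint,
nonnegative, injective, and analytic in $s>0$. For $v\in\cD$, the curve
$K(s)v$ is $C^1$ on $[0,\infty)$ with derivative $K(s)Lv$. If also
$\|v\|=1$, then
\begin{equation}\label{eq:jensen}
e^{s\ip{Lv}v}\le\|K(s)v\|\le\ip{K(2T)v}v^{s/(2T)},\qquad 0\le s\le T.
\end{equation}
\item[\textnormal{(ii)}] In the second setting, $h=\int_0^T\sqrt{q_s}\,ds$.
Under \textnormal{(B1)}, one change of coordinates makes all elements of
$\fg$ skew-symmetric. Under \textnormal{(B1)} and \textnormal{(B2)}, $Q(s)$
and $Q'(s)$ are linearly independent for every $s$.
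\item[\textnormal{(iii)}] If \textnormal{(B1)} holds and $h=\wt h$, then
$(\wt A,\wt B)$ is controllable and
\begin{equation}\label{eq:rank}
\min(r+1,n)=\min(\wt r+1,n).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Both formulas for $h$ follow by maximizing pointwise in Duhamel's formula.

(i) Nonnegativity and injectivity follow from
$\ip{K(s)v}v=\|e^{sL/2}v\|^2$, and analyticity from the spectral theorem.
The derivative is $Pe^{sL}Lv=K(s)Lv$ because $Lv\in Y$. For a unit vector
$v$ we have $\ip{e^{sL}v}v\le\|K(s)v\|\le\ip{e^{2sL}v}v^{1/2}$. Jensen's
inequality for the spectral measure of $v$, applied on each side, gives
\eqref{eq:jensen}.

(ii) The Gramian $\Gamma=\int_0^TQ(s)\,ds$ is positive definite, and
$G\cdot\Gamma=0$ for $G\in\fg$. So $\Gamma^{-1/2}G\Gamma^{1/2}$ is
skew-symmetric. If $Q'(s_0)=cQ(s_0)$, then $Q(s)=e^{c(s-s_0)}Q(s_0)$, which
contradicts (B2).

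(iii) A pair is controllable exactly when its reachable set has interior.
We may take $B$ injective. Then
$\sqrt{q_s(p)}=c_r\int_{S^{r-1}}|\ip p{e^{sA}B\theta}|\,d\theta$. Hence
$h(p)=\int_{S^{n-1}}|\ip py|\,d\sigma(y)$ for an even measure $\sigma$
whose support generates the cone $\bigcup_{0\le s\le T}e^{sA}\Ran B$. An
even measure with this property is determined by $h$
\cite[Section~3.5]{Sch}. The cone has Hausdorff dimension $\min(r+1,n)$,
since $\Ran B$ is not $A$-invariant when $r<n$.
\end{proof}

The next lemma turns an equality of integrals into an equality of
integrands near one endpoint.

\begin{lemma}[Recovery of a protruding endpoint]\label{lem:end}
Let $a,b\in C^1([0,T];Y)$ be such that $a(0),b(0)$ are orthonormal and
\begin{equation}\label{eq:protrude}
a(s)\ne0,\qquad \|b(s)\|\le e^{-s}\|a(s)\|,\qquad 0\le s\le T.
\end{equation}
Let $\wt a,\wt b$ have the same properties on $[0,\wt T]$. Suppose that
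\begin{equation}\label{eq:plane}
\int_0^T\|xa(s)-b(s)\|\,ds=\int_0^{\wt T}\|x\wt a(t)-\wt b(t)\|\,dt,
\qquad x\in\R.
\end{equation}
Then there is an increasing $C^1$ function $\phi$ with $\phi(0)=0$ such
that, for all small $t\ge0$,
\begin{equation}\label{eq:end}
\|\wt a(t)\|=\phi'(t)\|a(\phi(t))\|,\qquad
\|\wt b(t)\|=\phi'(t)\|b(\phi(t))\|.
\end{equation}
\end{lemma}

\begin{proof}
Define $\zeta(s)\in\C$ by
\[
\re\zeta=\ip ab/\|a\|^2,\qquad |\zeta|=\|b\|/\|a\|,\qquad \im\zeta\ge0.
\]
Then $\|xa-b\|=\|a\|\,|x-\zeta|$ for real $x$, $\zeta(0)=i$, and
$|\zeta(s)|\le e^{-s}$. Let $\mu$ be the image of the measure
$\|a(s)\|\,ds$ under $\zeta$. Define $\wt\zeta$ and $\wt\mu$ likewise, and
put $\nu:=\mu-\wt\mu$.

\step{Step 1. We construct a potential that vanishes outside the unit
disc.}
By \eqref{eq:plane}, $\int|x-\zeta|\,d\nu(\zeta)=0$. Differentiating twice
gives
\begin{equation}\label{eq:axis}
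\int\frac{(\im\zeta)^2}{|x-\zeta|^3}\,d\nu(\zeta)=0,\qquad x\in\R,\ |x|>1.
\end{equation}
For $(x,\eta)\in\R\times\R^4$, set
\[
U(x,\eta):=\int(\im\zeta)^2\int_{S^3}
\bigl|(x-\re\zeta,\ \eta-\theta\im\zeta)\bigr|^{-3}\,d\theta\,d\nu(\zeta).
\]
This is a Newtonian potential in $\R^5$. It is harmonic outside the closed
unit ball and depends only on $x$ and $y:=|\eta|$. Near a point of the axis
with $|x|>1$, write $U=\sum_jc_j(x)y^{2j}$. Harmonicity gives
$(2j+2)(2j+4)c_{j+1}=-c_j''$, and $c_0=0$ by \eqref{eq:axis}. Hence $U=0$
outside the unit ball. (That an axially symmetric potential is determined
by its values on the axis is classical; see \cite{We}.)

From now on we regard $U$ as a function of $x+iy$ in the upper half-plane.
There it satisfies, in the sense of distributions,
\begin{equation}\label{eq:pde}
\mathcal LU:=\operatorname{div}(y^3\nabla U)=-c\,y^2\nu
\end{equation}
for a constant $c>0$. It is real analytic off the support of $\nu$.

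\step{Step 2. We locate the set $\{U\ne0\}$ near $i$.}
The curve $\zeta$ is $C^1$ near $0$. Since $\im\zeta(s)\le e^{-s}$ with
equality at $s=0$, we have $\im\zeta'(0)\le-1$. Choose $s_0>0$ such that
$\im\zeta'\le-\frac12$ and $\im\wt\zeta'\le-\frac12$ on $[0,s_0]$, and let
$\Pi:=\{y>e^{-s_0}\}$. Neither curve meets $\Pi$ after time $s_0$. So in
$\Pi$ the curves are Lipschitz graphs
\[
x=\gamma(y),\qquad x=\wt\gamma(y),\qquad e^{-s_0}<y\le1,\qquad
\gamma(1)=\wt\gamma(1)=0.
\]
On these graphs $\mu$ and $\wt\mu$ have bounded densities with respect to
arc length. A single-layer potential with bounded density on a Lipschitz
hypersurface is continuous. Hence $U$ is continuous in $\Pi$.

Let $S$ be the union of the closed horizontal segments joining the two
graphs. The open set $\Pi\setminus S$ is connected and contains $\{y>1\}$.
By Step~1 and analyticity, $U=0$ on it. By continuity, $U=0$ on both
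graphs. Thus $\Pi\cap\{U\ne0\}$ is an open subset of $S$ on which
$\mathcal LU=0$.

\step{Step 3. We prove that $\gamma(y_0)=\wt\gamma(y_0)$ for some
$y_0\in(e^{-s_0},1)$.}
Let $D_\rho$ be the disc of radius $\rho$ about $i$. If the claim fails,
then $\mu$ and $\wt\mu$ are mutually singular in $\Pi$. Hence, for some
$c_1>0$ and all small $\rho$,
\begin{equation}\label{eq:lower}
|\nu|(D_\rho)\ge\mu(D_\rho)\ge c_1\rho .
\end{equation}

Use polar coordinates $(\rho,\vartheta)$ about $i$, with $\vartheta=0$
pointing downward. Since the graphs are Lipschitz, $S$ lies in a sector
$|\vartheta|\le\vartheta_0$ with $0<\vartheta_0<\pi/2$. Choose
$1<\alpha<\beta<\pi/(2\vartheta_0)$ and put
$\Psi:=\rho^\alpha\cos\beta\vartheta$. In the sector, $\Psi$ is comparable
to $\rho^\alpha$, and
\[
y^{-3}\mathcal L\Psi=(\alpha^2-\beta^2)\rho^{\alpha-2}\cos\beta\vartheta
+O(\rho^{\alpha-1})<0,\qquad 0<\rho\le\rho_0,
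\]
if $\rho_0$ is small. The maximum principle on $D_{\rho_0}\cap\{U\ne0\}$
gives $|U|\le C\Psi$ there. So $|U|\le C\rho^\alpha$ near $i$.

The positive and negative parts $U^\pm$ are continuous and nonnegative in
$\Pi$. As functions on $\R^5$ they are harmonic wherever they are positive,
so they are subharmonic. Thus $\mathcal LU^\pm$ are nonnegative measures in
$\Pi$, and \eqref{eq:pde} gives
\[
c\,y^2|\nu|=|\mathcal LU^+-\mathcal LU^-|\le\mathcal L|U| .
\]
Test this with a cutoff $\chi\ge0$ that equals $1$ on $D_\rho$, is
supported in $D_{2\rho}$, and satisfies $|\mathcal L\chi|\le C\rho^{-2}$.
We obtain $|\nu|(D_\rho)\le C\sup_{D_{2\rho}}|U|\le C\rho^\alpha$. Since
$\alpha>1$, this contradicts \eqref{eq:lower}.

\step{Step 4. We prove \eqref{eq:end}.}
By Steps~2 and~3, $U$ vanishes on the line $y=y_0$. It therefore vanishes
on the boundary of the bounded open set $\{y>y_0,\ U\ne0\}$, and this set
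is empty by the maximum principle. By \eqref{eq:pde}, $\mu=\wt\mu$ in
$\{y>y_0\}$. For small $t$, define $\phi(t)$ by
$\im\zeta(\phi(t))=\im\wt\zeta(t)$. Then $\phi$ is increasing and $C^1$.
Comparing supports gives $\zeta(\phi(t))=\wt\zeta(t)$, and comparing masses
gives $\int_0^{\phi(t)}\|a\|=\int_0^t\|\wt a\|$. Differentiation yields the
first identity in \eqref{eq:end}. The second follows from
$\|b\|=|\zeta|\,\|a\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:heat}}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Since $Pz(T)=\int_0^TK(T-t)u(t)\,dt$, statement (ii) implies (i) and the
last assertion. Assume (i). For $v\in\cD\setminus\{0\}$, define $\phi_v$ by
\begin{equation}\label{eq:clock}
\int_0^{\phi_v(t)}\|K(s)v\|\,ds=\int_0^t\|\wt K(s)v\|\,ds,
\qquad 0\le t\le\wt T .
\end{equation}
The integrands are positive and continuous, and analytic for $s>0$. Since
$h(v)=\wt h(v)$, the function $\phi_v$ is a $C^1$ diffeomorphism from
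$[0,\wt T]$ onto $[0,T]$, analytic on $(0,\wt T)$.

\step{Step 1. We prove that $\phi_v$ does not depend on $v$.}
It suffices to compare unit vectors $v_1,v_2\in\cD$. Choose an orthonormal
sequence $(\psi_k)$ in $\cD$ that is orthogonal to both. It tends weakly to
zero. By (A1), $\ip{K(2T)\psi_k}{\psi_k}\to0$ and
$\ip{\wt K(2\wt T)\psi_k}{\psi_k}\to0$. So by \eqref{eq:jensen}, some
$\psi=\psi_k$ satisfies, for $j=1,2$,
\[
\|K(s)\psi\|\le e^{-s}\|K(s)v_j\|\ \text{ on }[0,T],\qquad
\|\wt K(t)\psi\|\le e^{-t}\|\wt K(t)v_j\|\ \text{ on }[0,\wt T].
\]
Apply Lemma~\ref{lem:end} with $a=K(\cdot)v_j$, $b=K(\cdot)\psi$,
$\wt a=\wt K(\cdot)v_j$ and $\wt b=\wt K(\cdot)\psi$. Its hypothesis
\eqref{eq:plane} is the equality $h(xv_j-\psi)=\wt h(xv_j-\psi)$.
Integrating \eqref{eq:end} shows that $\phi_{v_j}=\phi_\psi$ near $0$, and
by analyticity on all of $[0,\wt T]$. Hence $\phi_{v_1}=\phi_{v_2}$. We
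write $\phi$ for the common function.

\step{Step 2. We prove that}
\begin{equation}\label{eq:KK}
\wt K(t)=\phi'(t)K(\phi(t)),\qquad 0\le t\le\wt T .
\end{equation}
Differentiating \eqref{eq:clock} gives
$\|\wt K(t)v\|=\phi'(t)\|K(\phi(t))v\|$ for $v\in\cD$, and by density for
$v\in Y$. So the two sides of \eqref{eq:KK} are nonnegative self-adjoint
operators with the same square. They are therefore equal.

\step{Step 3. We prove that $\phi(t)=t$.}
Setting $t=0$ in \eqref{eq:KK} gives $\phi'(0)=1$. Next apply \eqref{eq:KK}
to $v\in\cD$ and differentiate at $t\in(0,\wt T)$. By
Proposition~\ref{prop:basic}(i),
\[
\phi'K(\phi)\wt Lv=\phi''K(\phi)v+(\phi')^2K(\phi)Lv .
\]
Since $K(\phi(t))$ is injective on $Y$,
\[
\wt Lv=\phi'(t)Lv+\frac{\phi''(t)}{\phi'(t)}\,v .
\]
There is a $v\in\cD$ for which $v$ and $Lv$ are linearly independent.
Otherwise $L$ would be a scalar $\lambda$ on $\cD$, and
$K(s)=e^{\lambda s}I$ would not be compact. For such a $v$, the last
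display shows that $\phi'$ is constant. Hence $\phi(t)=t$.

It follows that $T=\wt T$ and $K=\wt K$ on $[0,T]$. Analyticity gives (ii).
\end{proof}

\section{Structural lemmas and proof of Theorem~\ref{thm:ode}}

Throughout this section we assume (B1) and (B2). Call a real matrix $M$
\emph{tangent} if there is an analytic function $\xi=\xi_M:\R\to\R$ with
\begin{equation}\label{eq:tangent}
M\cdot Q(s)=\xi(s)Q'(s)+2\xi'(s)Q(s),\qquad s\in\R .
\end{equation}
By Proposition~\ref{prop:basic}(ii), $\xi_M$ is unique. We have $\xi_A=1$,
and $\xi_M=0$ exactly when $M\in\fg$. A direct computation shows that the
tangent matrices form a Lie algebra, with
\begin{equation}\label{eq:bracket}
\xi_{[M,N]}=\xi_M'\xi_N-\xi_M\xi_N' .
\end{equation}
The first lemma describes the functions $\xi_M$. The second shows that
$\wt A$ is tangent, and the third that $\xi_{\wt A}\ne0$. The fourth
integrates $\xi_{\wt A}$ to a change of time.

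\begin{lemma}\label{lem:xi}
Each $\xi_M$ is constant or strictly monotone. If some $\xi_M$ is
nonconstant, then $(A,B)$ is of chain type.
\end{lemma}

\begin{proof}
\step{Step 1. We determine the space $\mathfrak v$ of all $\xi_M$.}
The span of the entries of $Q(\cdot)$ is a nonzero finite-dimensional space
of analytic functions. By \eqref{eq:tangent}, it is invariant under
$f\mapsto\xi f'+2\xi'f$ for each $\xi\in\mathfrak v$. Suppose that $\xi$
vanishes at $0$ to finite order $k\ge2$. Then this map sends a function of
order $j$ at $0$ to one of order exactly $j+k-1$, because $j+2k\ne0$.
Iteration contradicts finite dimensionality. So
$\xi\mapsto(\xi(0),\xi'(0))$ is injective on $\mathfrak v$.

If $\mathfrak v$ contains a nonconstant function, it is therefore spanned
by $1$ and some $\xi_M$ with $\xi_M(0)=0$ and $\xi_M'(0)=1$. By
\eqref{eq:bracket}, $\xi_M'=\xi_{[M,A]}\in\mathfrak v$. So
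$\xi_M'=1-\alpha\xi_M$ for some $\alpha\in\R$, which gives
$\xi_M'=e^{-\alpha s}>0$. This proves the first assertion.

\step{Step 2. We derive \eqref{eq:chain} from this $M$.}
Put $N_0:=A-\alpha M$. Then $\xi_{N_0}=e^{-\alpha s}$, and
\eqref{eq:bracket} gives $[M,N_0]-N_0\in\fg$. The map $\ad M$ preserves
$\fg$ and is skew for the form $-\tr(G_1G_2)$. This form is an inner
product on $\fg$ by Proposition~\ref{prop:basic}(ii). Hence $\ad M-1$ is
invertible on $\fg$, and for a suitable $G_1\in\fg$ the matrix $N:=N_0+G_1$
satisfies
\[
[M,N]=N,\qquad A+G_1=N+\alpha M .
\]
By \eqref{eq:tangent}, $(M-I)\cdot Q(0)=0$. So $E_1:=\Ran B$ is
$M$-invariant, and the eigenvalues of $M$ on it have real part $1$. Since
$MN=N(M+I)$, the space $E_j:=N^{j-1}E_1$ is $M$-invariant, and the
eigenvalues of $M$ on it have real part $j$. The sum of the $E_j$ is thus
direct. It is invariant under $A+G_1$, so it contains every $\Ran Q(s)$ and
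equals $\R^n$.

Let $M_0$ act as multiplication by $j$ on $E_j$. Then $M-M_0$ commutes with
$M$ and $N$, and $(M-M_0)\cdot Q(0)=0$. Hence $M-M_0\in\fg$. So
$A+G=N+\alpha M_0$ for some $G\in\fg$, which gives \eqref{eq:chain}.
\end{proof}

For a function $f$ of $p$, put
$\partial_Mf(p):=\frac d{dt}f(e^{tM^\top}p)|_{t=0}$. Then
$[\partial_M,\partial_N]=\partial_{[M,N]}$, and $\partial_Mq_s$ is the
quadratic form with matrix $M\cdot Q(s)$. Since
$q_s(e^{tA^\top}p)=q_{s+t}(p)$, we have
\begin{equation}\label{eq:ends}
\partial_Ah=\sqrt{q_T}-\sqrt{q_0},\qquad
\partial_{\wt A}\wt h=\sqrt{\wt q_{\wt T}}-\sqrt{\wt q_0}.
\end{equation}
A nonnegative quadratic form of rank at least two is irreducible in
$\R[p]$. By Kummer theory \cite[Chapter~VI]{La}, the constant $1$ and the
square roots of pairwise nonproportional such forms are linearly
independent over the field $\R(p)$. We refer to this fact as
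\emph{independence}.

\begin{lemma}\label{lem:key}
If $r\ge2$ and $h=\wt h$, then $\wt A$ is tangent, and $\xi=\xi_{\wt A}$
satisfies
\begin{equation}\label{eq:match}
\xi(T)\sqrt{q_T}-\xi(0)\sqrt{q_0}=\sqrt{\wt q_{\wt T}}-\sqrt{\wt q_0}
\end{equation}
on a nonempty open set.
\end{lemma}

\begin{proof}
Since $r\ge2$, the closed set $\bigcup_{0\le s\le T}\ker Q(s)$ has measure
zero. Fix an open ball $O$ that avoids it and on which
$\wt q_0\wt q_{\wt T}>0$. Then $h$ is analytic on $O$.

Let $\mathcal E$ be the $\R(p)$-span of $1$ and the four square roots in
\eqref{eq:ends}, restricted to $O$. If $\wt r=1$, the last two roots are
linear on $O$. By independence, $\mathcal E$ is the direct sum of $\R(p)$
and spaces $\R(p)\sqrt q$, and each summand is invariant under every
$\partial_M$. Put $f:=\sqrt{q_T}$, and let $\pi$ be the projection onto the
summand $\R(p)f$. The set $\mathfrak l:=\{M:\partial_Mh\in\mathcal E\}$ is
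a Lie algebra. On it define $c(M):=\pi\,\partial_Mh$. Then
\begin{equation}\label{eq:cocycle}
c([M,N])=\partial_Mc(N)-\partial_Nc(M),
\end{equation}
so $\mathfrak k:=\ker c$ is a subalgebra. By \eqref{eq:ends} and (B2),
$c(A)=f$ and $c(\wt A)\in\R f$. Hence
$\wt A\in\mathfrak m:=\R A\oplus\mathfrak k$.

\step{Step 1. We prove that for each $N\in\mathfrak k$ there is
$\lambda(N)\in\R$ with}
\begin{equation}\label{eq:lambda}
N\cdot Q(T)=2\lambda(N)Q(T),\qquad [N,A]-\lambda(N)A\in\mathfrak k .
\end{equation}
By \eqref{eq:cocycle}, $\partial_N^jf=c((\ad N)^jA)$. So these functions
span a finite-dimensional real space. By induction on $j$,
\[
\partial_N^jf=f\,q_T^{-j}\Bigl(\tfrac12\bigl(\tfrac12-1\bigr)\cdots
\bigl(\tfrac12-j+1\bigr)(\partial_Nq_T)^j+q_TP_j\Bigr),\qquad j\ge1,
\]
with polynomials $P_j$. If the irreducible polynomial $q_T$ did not divide
$\partial_Nq_T$, the denominator of $(\partial_N^jf)/f$ would be exactly
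$q_T^j$. These functions would then be linearly independent. So
$\partial_Nq_T=2\lambda(N)q_T$ for a constant $\lambda(N)$. It follows that
$c([N,A])=\partial_Nf=\lambda(N)c(A)$, which proves \eqref{eq:lambda}.

\step{Step 2. We prove that $\wt A$ is tangent.}
By \eqref{eq:lambda}, $\mathfrak m$ is a Lie algebra. It therefore contains
$M(s):=e^{(T-s)A}\wt Ae^{(s-T)A}$. Write $M(s)=\xi(s)A+N(s)$ with
$N(s)\in\mathfrak k$; the function $\xi$ is analytic. Since
$M'(s)=[M(s),A]=[N(s),A]$, \eqref{eq:lambda} gives
$\xi'(s)=\lambda(N(s))$. Thus
\[
M(s)\cdot Q(T)=\xi(s)Q'(T)+2\xi'(s)Q(T).
\]
Multiplying by $e^{(s-T)A}$ on the left and by its transpose on the right
gives \eqref{eq:tangent} for $\wt A$. On $O$ this reads
$\partial_{\wt A}\sqrt{q_s}=\frac d{ds}\bigl(\xi(s)\sqrt{q_s}\bigr)$.
Integrating over $[0,T]$ and using \eqref{eq:ends} yields \eqref{eq:match}.
\end{proof}

\begin{lemma}\label{lem:periodic}
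If $r\ge2$ and $h=\wt h$, then $\wt A\notin\fg$.
\end{lemma}

\begin{proof}
Suppose that $\wt A\in\fg$. By \eqref{eq:match}, $\wt Q(\wt T)=\wt Q(0)$,
so $\wt Q$ is periodic. After rescaling time in the second system, we may
assume $\wt T=2\pi$. The Fourier coefficients $f_j$ of $t\mapsto\wt q_t$
are complex quadratic forms with $\partial_{\wt A}f_j=ijf_j$. So only
finitely many are nonzero, and
\[
\wt q_t(p)=F(e^{it},p),\qquad F(z,p):=\sum_{|j|\le\ell}f_j(p)z^j,\qquad
f_{\pm\ell}\ne0 .
\]
If $\ell=0$, then $h=2\pi\sqrt{f_0}$ and $\partial_Ah\in\R(p)\sqrt{f_0}$.
This contradicts \eqref{eq:ends} and independence. Hence $\ell\ge1$, and in
particular $\wt A\ne0$.

\step{Step 1. We exclude the case $r=2$.}
Each $G\in\fg$ generates rotations of an ellipse in the plane $\Ran Q(s)$.
So $G^2=-\theta(s)I$ on that plane, with $\theta(s)\ge0$. The function
$\theta$ is continuous and takes finitely many values, and the planes span
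$\R^n$. Hence $G^2=-\theta I$ on $\R^n$ for a constant $\theta$. If $G$
vanishes on $\Ran B$, then $\theta=0$, so $G=0$ by
Proposition~\ref{prop:basic}(ii). It follows that $\dim\fg=1$. Also,
$\wt A$ is a multiple of a complex structure, so $n$ is even.

If $n=2$, all symmetric matrices annihilated by $\wt A$ are proportional,
which contradicts (B2). So $n\ge4$, and $\wt r=2$ by \eqref{eq:rank}.
Controllability of $(\wt A,\wt B)$ then forces
$\R^n=\Ran\wt B\oplus\wt A\Ran\wt B$. Let $R\ne0$ generate the rotations of
the ellipse $\{\wt Bu:|u|\le1\}$ in $\Ran\wt B$, and extend $R$ so that it
commutes with $\wt A$. Then $(\wt A+R,\wt B,\wt T)$ has the same curve
$\wt Q$. Apply Lemma~\ref{lem:key} to this system. The right side of
\eqref{eq:match} is zero, so $\xi_{\wt A+R}$ vanishes at $0$ and at $T$. By
Lemma~\ref{lem:xi}, it vanishes identically. Thus $R\in\fg$. But $R$
preserves $\Ran\wt B$ and $\wt A$ does not, which contradicts $\dim\fg=1$.

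\step{Step 2. For $r\ge3$, we choose a complex line through a zero of
$q_T$.}
By \eqref{eq:rank}, $\wt r\ge2$. The quadric $Z:=\{p\in\C^n:q_T(p)=0\}$ is
irreducible. It is invariant under $e^{t\wt A^\top}$ for $t\in\C$, because
$\partial_{\wt A}q_T=0$. For the same reason, $f_{\pm\ell}$ are not
multiples of $q_T$. Neither is $q_0$, by (B2).

The variety $Z\cap\ker\wt B^\top$ has dimension at most $n-3$. This is
clear if $\wt r\ge3$. If $\wt r=2$, it holds because $q_T$ cannot vanish on
a real subspace of codimension two. So the points $p\in Z$ with
$\wt Q(t)p=0$ for some $t\in\C$ form a holomorphic image of a variety of
dimension at most $n-2$. This is a null set in $Z$. We can therefore choose
$p_*\in Z$ with
\[
(q_0f_\ell f_{-\ell})(p_*)\ne0,\qquad \nabla q_T(p_*)\ne0,\qquad
\nabla_pF(z,p_*)\ne0\quad\text{for all }z\in\C\setminus\{0\}.
\]

Let $z_i$ be the zeros of $F(\cdot,p_*)$. Choose $v\in\C^n$ such that $q_T$
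and all $F(z_i,\cdot)$ have nonzero derivatives at $p_*$ in the direction
$v$. If $z_i$ has multiplicity $k$, the implicit function theorem gives a
coordinate $w$ on a small disc $D_i$ about $z_i$ in which
\begin{equation}\label{eq:normal}
F(z,p_*+\tau v)=(\tau-w^k)\,e(w,\tau)
\end{equation}
for small $\tau$, with $e$ holomorphic and nowhere zero. We take the discs
$D_i$ disjoint. For small $\tau\ne0$, all $2\ell$ zeros of
$F(\cdot,p_*+\tau v)$ are then simple and lie in these discs.

\step{Step 3. We exclude the case $r\ge3$.}
We use a standard vanishing-cycle computation; see \cite{AGV}. Since
$r,\wt r\ge2$, there is a real open ball on which $q_s>0$ for $s\in[0,T]$
and $\wt q_t>0$ for all real $t$. On this ball, \eqref{eq:ends} and
$h=\wt h$ give
\begin{equation}\label{eq:period}
\sqrt{q_T(p)}-\sqrt{q_0(p)}
=\oint_\gamma\frac{\partial_AF(z,p)}{2y}\,\frac{dz}{iz}.
\end{equation}
Here $\gamma$ is the lift, with $y>0$, of the unit circle to the curve
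$y^2=F(z,p)$, $z\ne0$. Consider the points $p\in\C^n$ at which
$q_0q_Tf_\ell f_{-\ell}\ne0$ and all zeros of $F(\cdot,p)$ are simple. By
Step~2 they form a nonempty Zariski open set, which is connected and meets
the ball. Both sides of \eqref{eq:period} continue analytically along every
path in this set, the right side by transporting $\gamma$.

Continue them to $p_*+\tau v$ with $\tau\ne0$ small, and then let $\tau$ go
once around $0$. The left side changes by $\pm2\sqrt{q_T(p_*+\tau v)}$. The
Puiseux series of this change has a nonzero term in $\tau^{1/2}$.

During the loop the zeros of $F$ move only inside the discs $D_i$. So the
cycle changes by a cycle lying over these discs. By \eqref{eq:normal}, the
part of the curve over $D_i$ retracts onto the preimage of the $k$ segments
$[0,w_a]$, where $w_a^k=\tau$. This preimage is a graph with two vertices,
lying over $w=0$, and one edge for each $w_a$. Hence the right side of
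\eqref{eq:period} changes by an integer combination of terms
\[
\Bigl(\int_0^{w_a}-\int_0^{w_b}\Bigr)\frac{E(w,\tau)\,dw}{\sqrt{\tau-w^k}},
\]
where $E$ is holomorphic near $(0,0)$ and both integrals start with the
same value of $\sqrt\tau$. A monomial $w^j\tau^l$ of $E$ contributes a
constant multiple of $\tau^{l-1/2}(w_a^{j+1}-w_b^{j+1})$. This is zero if
$k$ divides $j+1$. Otherwise it is a multiple of $\tau^{l-1/2+(j+1)/k}$,
and this exponent is not in $\frac12+\mathbb Z$. So no term in $\tau^{1/2}$
occurs, a contradiction.
\end{proof}

\begin{lemma}\label{lem:flow}
If $h=\wt h$, then $\wt A$ is tangent, and
Theorem~\textnormal{\ref{thm:ode}(ii)} holds with a function $\phi$ that
solves $\phi'=\xi_{\wt A}(\phi)$.
\end{lemma}

\begin{proof}
In Steps~1 and~2 we assume $r\ge2$. By Lemmas~\ref{lem:xi}--\ref{lem:periodic},
$\xi=\xi_{\wt A}$ is a nonzero constant or is strictly monotone. By
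\eqref{eq:tangent}, whenever $\phi'=\xi(\phi)$,
\begin{equation}\label{eq:flow}
\frac d{dt}\bigl(\xi(\phi)^2Q(\phi)\bigr)
=\wt A\cdot\bigl(\xi(\phi)^2Q(\phi)\bigr).
\end{equation}
This is the linear equation satisfied by $\wt Q$.

\step{Step 1. We prove that $\xi(0)\xi(T)\ne0$.}
Otherwise $\{0,T\}=\{s_0,s_1\}$ with $\xi(s_0)\ne0=\xi(s_1)$. The forms
$\wt q_0$ and $\wt q_{\wt T}$ have equal rank. So by \eqref{eq:match} and
independence, both are multiples of $q_{s_0}$. In particular,
$\wt Q/\tr\wt Q$ is periodic. Let $\phi'=\xi(\phi)$ and $\phi(0)=s_0$. By
\eqref{eq:flow}, $\wt Q(t)$ is a multiple of $Q(\phi(t))$. As $t$ tends to
one of $\pm\infty$, we have $\phi(t)\to s_1$. A periodic function with a
limit is constant, so $Q(s_0)$ and $Q(s_1)$ are proportional. This
contradicts (B2).

\step{Step 2. We construct $\phi$.}
By Step~1, \eqref{eq:match} and independence, one of the following holds:
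\[
\bigl(\sqrt{\wt q_0},\sqrt{\wt q_{\wt T}}\bigr)
=\bigl(\xi(0)\sqrt{q_0},\,\xi(T)\sqrt{q_T}\bigr),\qquad
\bigl(\sqrt{\wt q_0},\sqrt{\wt q_{\wt T}}\bigr)
=\bigl(-\xi(T)\sqrt{q_T},\,-\xi(0)\sqrt{q_0}\bigr).
\]
In the first case $\xi>0$ on $[0,T]$, and we set $\phi(0)=0$. In the second
case $\xi<0$ on $[0,T]$, and we set $\phi(0)=T$. The solution of
$\phi'=\xi(\phi)$ reaches the other endpoint at a finite time $T_1$. By
\eqref{eq:flow}, $\wt Q=(\phi')^2Q(\phi)$ on $[0,T_1]$. Hence
\[
\int_0^{T_1}\sqrt{\wt q_t}\,dt=h=\int_0^{\wt T}\sqrt{\wt q_t}\,dt,
\]
and so $T_1=\wt T$.

\step{Step 3. We treat the case $r=1$.}
We first check that $\wt r=1$. For $n\ge3$ this follows from
\eqref{eq:rank}. If $n=\wt r=2$, then $h=\wt h$ is smooth away from the
origin. This is impossible, because by \eqref{eq:ends} $\partial_Ah$ is the
difference of the absolute values of two independent linear forms. The case
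$n=1$ is excluded by (B2).

The doubled system $(A\oplus A,B\oplus B,T)$ has rank two and satisfies
(B1) and (B2). Since each $q_s$ is the square of a linear form, its support
function is
\[
\int_0^T\sqrt{q_s(p_1)+q_s(p_2)}\,ds
=\frac14\int_0^{2\pi}h(p_1\cos\theta+p_2\sin\theta)\,d\theta .
\]
The same formula holds for the second system. So the doubled systems share
a reachable set, and the case already proved applies to them. Restricting
its conclusions to the first diagonal block finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Lemma~\ref{lem:flow} shows that (i) implies (ii). The converse is a change
of variable in the formula for $h$. Statement (iii) implies (ii), with
$\phi(t)=\kappa t$ or $\phi(t)=T+\kappa t$. If (i) holds and $(A,B)$ is not
of chain type, then $\xi_{\wt A}$ is a constant $\kappa\ne0$ by
Lemmas~\ref{lem:xi} and~\ref{lem:flow}. So $\wt A-\kappa A\in\fg$ and
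$\phi'=\kappa$, which gives (iii).

Finally, suppose that \eqref{eq:chain} holds. Let $M_0$ be multiplication
by $j$ on $E_j$, and put $N:=A+G-\alpha M_0$, so that
$NE_j\subset E_{j+1}$. For $\beta\in\R$, put
$\sigma_\beta(s):=\int_0^se^{\beta t}dt$. Differentiation shows that
$e^{s(N+\beta M_0)}B=\sigma_\beta'(s)e^{\sigma_\beta(s)N}B$. Hence
\begin{equation}\label{eq:family}
\cR(N+\beta M_0,B,t)=\cR(N,B,\sigma_\beta(t)),\qquad t>0 .
\end{equation}
Take $\beta=0$ if $\alpha\ne0$, and $\beta=1$ if $\alpha=0$. Choose $\wt T$
with $\sigma_\beta(\wt T)=\sigma_\alpha(T)$. Then
$(\wt A,\wt B):=(N+\beta M_0,B)$ satisfies (i). It does not satisfy (iii),
because exactly one of $\tr A$ and $\tr\wt A$ is zero, while all elements
of $\fg$ have trace zero.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:heat}]
In both cases (A2) holds with $\cD=C_c^\infty(\omega)$. Condition (A1)
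holds because the heat kernels at positive times are bounded on
$\omega\times\omega$. So $K=\wt K$ by Theorem~\ref{thm:heat}.

\step{Step 1. We prove \textnormal{(i)}.}
We use the following result \cite[Theorem~2]{HLOS}. Let $(X,g)$ be a
smooth, connected, complete Riemannian manifold of dimension at least two,
and let $\omega\subset X$ be nonempty and open. For
$f\in C_c^\infty((0,\infty)\times\omega)$, let $w$ solve
$\partial_t^2w-\Delta_gw=f$ with zero initial data. Then the smooth
manifold $\omega$ and the map $f\mapsto w|_{(0,\infty)\times\omega}$
determine $(X,g)$ up to isometry.

For $v\in Y$, the function $\ip{K(s)v}v$ is the Laplace transform of the
spectral measure of $v$ for $-L$. So these measures are the same for $L$
and $\wt L$. By polarization, the operators
$P\,\frac{\sin(t\sqrt{-L})}{\sqrt{-L}}\big|_Y$ are the same for both
systems. By Duhamel's formula, so are the maps
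$f\mapsto w|_{(0,\infty)\times\omega}$. This proves (i).

\step{Step 2. We prove \textnormal{(ii)}.}
We follow the boundary control method \cite{Be}. The vectors $e^{sL}v$ with
$s\ge0$ and $v\in Y$ span a dense subspace of $L^2(\Omega)$, because no
eigenfunction vanishes identically on $\omega$. Their inner products are
$\ip{K(s_1+s_2)v_1}{v_2}$. The same is true for $\wt L$. So
$We^{sL}v:=e^{s\wt L}v$ defines a unitary operator on $L^2(\Omega)$ with
$WL=\wt LW$ and $W=I$ on $L^2(\omega)$. It suffices to show that $W=I$.

Write $B_\rho(x)$ for open balls. Since $\Omega$ is connected, it is enough
to prove the following: if $W=I$ on $L^2(B_\varepsilon(x_0))$ and
$B_{R+\varepsilon}(x_0)\subset\Omega$, then $W=I$ on $L^2(B_R(x_0))$.

Let $x\in B_\varepsilon(x_0)$ and $0<\rho\le R$. Choose $0<\delta<\rho$
with $B_\delta(x)\subset B_\varepsilon(x_0)$. By Tataru's theorem
\cite{Ta}, a solution of $\partial_t^2w=Lw$ that vanishes on $B_\delta(x)$
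for $|t|<\rho-\delta$ vanishes on $B_\rho(x)$ at $t=0$. By duality and
finite speed of propagation, the closed span of
\[
\{\cos(t\sqrt{-L})v:\ v\in L^2(B_\delta(x)),\ |t|<\rho-\delta\}
\]
is therefore $L^2(B_\rho(x))$. The same holds for $\wt L$. So $W$ maps
$L^2(B_\rho(x))$ onto itself, and commutes with multiplication by the
indicator of this ball.

Countably many of these balls separate the points of $B_R(x_0)$, so they
generate its Borel sets. Thus $W$ acts on $L^2(B_R(x_0))$ as multiplication
by a function with values $\pm1$. For a nonzero $v\ge0$ in $Y$, both $e^Lv$
and $We^Lv=e^{\wt L}v$ are positive in $\Omega$ by the strong maximum
principle. So the multiplier equals $1$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ode}]
For (i), note that $S\,\cR(A,B,T)=\cR(SAS^{-1},SB,T)$, and that this system
has the curve $SQ(\cdot)S^\top$. Apply Theorem~\ref{thm:ode}. The horizons
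are equal, so $\kappa=\pm1$.

For (ii), we have $\{V_0\le t\}=\cR(-A,B,t)$ for all $t>0$, as in
\cite[Lemma~3.5]{QWWY}. Conditions (B1), (B2) and chain type are unaffected
by replacing $A$ with $-A$. So Theorem~\ref{thm:ode} applies, with
$\kappa=\pm1$ and $\tr\wt A=\kappa\tr A$. The trace assumptions force
$\kappa=1$. Then $\wt Q=Q$ on $\R$, so all sublevel sets of $V_0$ and
$\wt V_0$ agree.
\end{proof}

\section{Illustrations}\label{sec:ex}

Two explicit examples show the exceptions in Theorem~\ref{thm:ode}.

\head{1. Chain type.}
Consider the planar systems
\[
\dot z_1=\beta z_1+u,\qquad \dot z_2=z_1+2\beta z_2,\qquad |u|\le1 .
\]
By \eqref{eq:family}, the choices $(\beta,T)=(0,\frac12)$, $(-1,\log2)$ and
$(1,\log\frac32)$ give the same reachable set. So this set does not
distinguish the double integrator from an exponentially stable system or
from an exponentially unstable one. In the parabolic setting, such
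nonlinear changes of time are ruled out by Step~3 of the proof of
Theorem~\ref{thm:heat}.

\head{2. Resonance.}
Take $T=2\pi$ and
\[
A=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad
BB^\top=\begin{pmatrix}2&1&1\\1&2&0\\1&0&2\end{pmatrix},\qquad
S=\operatorname{diag}(1,-1,1).
\]
The set $\cR(A,B,2\pi)$ is invariant under all rotations about the third
axis, and hence under the reflection $S$. So $(SAS,SB,2\pi)$ has the same
reachable set. However, $SQ(0)S$ is not a multiple of any $Q(s)$. Indeed,
the trace would force the factor to be $1$, the last column would force
$s\in2\pi\mathbb Z$, and then the $(1,2)$ entries would have opposite
signs. Thus (B2) cannot be dropped from Theorem~\ref{thm:ode}, even for
fully actuated systems.

\begin{thebibliography}{99}
\bibitem{Ab} O.~Abas, \emph{Width laws and spectral geometry},
arXiv:2608.06348, 2026.
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko,
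\emph{Singularities of Differentiable Maps, Vol.~II}, Birkh\"auser, 1988.
\bibitem{Be} M.~I. Belishev, \emph{An approach to multidimensional inverse
problems for the wave equation}, Dokl. Akad. Nauk SSSR, 297 (1987),
pp.~524--527.
\bibitem{Ch} E.~N. Chukwu, \emph{Symmetries of autonomous linear control
systems}, SIAM J. Control, 12 (1974), pp.~436--448.
\bibitem{FGKU} A.~Feizmohammadi, T.~Ghosh, K.~Krupchyk, and G.~Uhlmann,
\emph{Fractional anisotropic Calder\'on problem on closed Riemannian
manifolds}, arXiv:2112.03480, 2021.
\bibitem{HO} M.~L.~J. Hautus and G.~J. Olsder, \emph{A uniqueness theorem
for linear control systems with coinciding reachable sets}, SIAM J.
Control, 11 (1973), pp.~412--416.
\bibitem{HLOS} T.~Helin, M.~Lassas, L.~Oksanen, and T.~Saksala,
\emph{Correlation based passive imaging with a white noise source}, J.
Math. Pures Appl., 116 (2018), pp.~132--160.
\bibitem{HLYZ} T.~Helin, M.~Lassas, L.~Ylinen, and Z.~Zhang, \emph{Inverse
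problems for heat equation and space--time fractional diffusion equation
with one measurement}, J. Differential Equations, 269 (2020),
pp.~7498--7528.
\bibitem{La} S.~Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.
\bibitem{QWWY} C.~Quan, G.~Wang, L.~Wang, and Q.~Yan, \emph{Exact
truncation and radial rigidity in time-optimal control}, arXiv:2609.22802,
2026.
\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski
Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{SDO} T.~Shafa, R.~Dong, and M.~Ornik, \emph{Identifying
single-input linear system dynamics from reachable sets},
arXiv:2309.04340, 2023.
\bibitem{Ta} D.~Tataru, \emph{Unique continuation for solutions to PDE's;
between H\"ormander's theorem and Holmgren's theorem}, Comm. Partial
Differential Equations, 20 (1995), pp.~855--884.
\bibitem{We} A.~Weinstein, \emph{Generalized axially symmetric potential
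theory}, Bull. Amer. Math. Soc., 59 (1953), pp.~20--38.
\end{thebibliography}

\end{document}
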